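\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\proofname}{\textup{\textbf{Proof}}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
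\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bSi}{\mathbf{\Sigma}}
\newcommand{\hD}{\widehat{\Delta}}

\title{\Large\bfseries An invariance proof of the unbiased risk estimate
for a complex normal mean matrix\thanks{{\it Mathematics Subject
Classification.} Primary: 62H12, Secondary: 62C20.
{\it Key words and phrases.} unbiased risk estimate, equivariance,
complex Wishart distribution, minimax estimator.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A short, self-contained proof is given of Konno's unbiased risk estimate for
invariant estimators of a complex normal mean matrix when the covariance
matrix is unknown. A linear change of variables takes the place of the
Stein-Haff identity and of all derivatives with respect to the Wishart
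matrix. What remains is the divergence that occurs in the known covariance
case, and this is read off at a diagonal matrix. The proof treats both
orderings of the dimensions at once and gives explicit conditions for the
validity of the formula.
\end{abstract}

\section{Introduction}
Multivariate analysis of complex normal data goes back to
Goodman~\cite{Goodman} and Khatri~\cite{Khatri}, and shrinkage of a matrix of
real normal means to Efron and Morris~\cite{EM72} and Stein~\cite{Stein74}.
Konno~\cite{Konno13} brought the two subjects together. The main result of
that paper, \cite[Proposition~3]{Konno13}, is an unbiased estimate of the risk
of invariant estimators of a complex mean matrix. Our purpose is to prove it
more simply.

The data are two independent matrices
\begin{equation}\label{model}
 \bZ\sim\mathbb{C}N_{m\times p}(\bXi,\,\bI_m\otimes\bSi),
 \qquad
 \bS\sim\mathbb{C}W_p(\bSi,\,n),
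\end{equation}
where $\bXi\in\mathbb{C}^{m\times p}$ and the positive definite Hermitian
matrix $\bSi$ are unknown, and $n>p$ need not be an integer. Their joint
distribution is $c\,e^{-Q}\,{\rm d}\mu$, with a normalizing constant $c$ and
\[
 Q(\bZ,\bS)=\Tr\bigl[\bSi^{-1}\{(\bZ-\bXi)^*(\bZ-\bXi)+\bS\}\bigr],
 \qquad
 {\rm d}\mu=\Det(\bS)^{n-p}\,{\rm d}\bZ\,{\rm d}\bS .
\]
Here ${}^*$ is the conjugate transpose and $\bS$ ranges over the positive
definite Hermitian matrices. An estimator $\widehat\bXi$ has loss and risk
\[
 \cL=\Tr\{\bSi^{-1}(\widehat\bXi-\bXi)^*(\widehat\bXi-\bXi)\},
 \qquad
 \cR(\widehat\bXi,(\bXi,\bSi))=\E[\cL].
\]
The version with a known row covariance $\bK$ reduces to this one on
multiplying $\bZ$, $\bXi$ and $\widehat\bXi$ on the left by $\bK^{-1/2}$.

For real data and unknown covariance, unbiased risk estimates were obtained by
Efron and Morris~\cite{EM76} for a mean vector, by Zidek~\cite{Zidek} with
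zonal polynomials, and by Bilodeau and Kariya~\cite{BK} and
Konno~\cite{Konno91}. Tsukuma and Kubokawa~\cite{TK15} found one expression
that covers all orderings of $m$, $p$ and $n$, including the case of singular
$\bS$, which we do not consider; see also \cite{TK20}. The established method
applies the Stein identity \cite{Stein81} to the cross term of the loss and the
Stein-Haff identity \cite{Haff} to the quadratic term. It then evaluates two
divergences, one in $\bZ$ and one in $\bS$, by differentiating eigenvalues and
eigenvectors. In \cite{Konno13} this is carried out separately for $m>p$ and
$p>m$, and requires eleven derivative formulae and four trace evaluations
(Lemmas~7--10 there).

We show that the divergence in $\bS$ need not be computed at all. The estimators
in question multiply the $k$-th singular value $\sqrt{f_k}$ of $\bZ\bS^{-1/2}$
by a factor $1+h_k$. If a suitable part of the cross term is added to the
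quadratic term, the expectation of the sum follows from the invariance of the
model alone (Lemma~\ref{inv}). The rest of the cross term is handled by the
Stein identity with $\bS$ fixed. The risk estimate then appears in the form
\begin{equation}\label{intro}
 mp+(n+m)\sum_k f_kh_k^2+\cD(2h-fh^2),
\end{equation}
where $\cD$ is the first-order operator of the known covariance case.

Two ingredients are borrowed. Differentiating a change of variables in a matrix
integral is the usual way to obtain Schwinger-Dyson (loop) equations; see
Eynard {\it et al.}~\cite{EKR}. The operator $\cD$ is due to
Stein~\cite{Stein74} for real data, and its complex form is in \cite{Konno13}
and Cand\`es {\it et al.}~\cite{CST}; we include a short derivation. We have not
seen Lemma~\ref{inv}, or the reduction (\ref{intro}) that it gives, in earlier
work.

Section~\ref{prelim} fixes notation and proves two identities for expectations.
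Section~\ref{known} computes $\cD$. Section~\ref{unknown} proves the risk
formula and recovers the minimax estimators of \cite{Konno13}. The Appendix,
which the proof does not use, shows that the same idea gives the formula under
the implicit conditions of \cite{Konno13}.

\section{Preliminaries: Notation and two identities}\label{prelim}
\subsection{Notation}
Put $q=\min(m,p)$, $d=|m-p|$ and
$\mathbb{R}^q_>=\{(f_1,\ldots,f_q):f_1>\cdots>f_q>0\}$. The $p\times p$ matrix
units are written $\bE_{ij}$, and $\|\cdot\|$ is the operator norm. For
$z=x+\sqrt{-1}\,y$ let
$\partial/\partial z=\frac12(\partial/\partial x-\sqrt{-1}\,\partial/\partial y)$.
For an $m\times p$ matrix function $\bV=(v_{ij})$ of $\bZ=(z_{ij})$ let
\[
 \dv\bV=\sum_{i=1}^m\sum_{j=1}^p\frac{\partial v_{ij}}{\partial z_{ij}} .
\]

We work on the open set, of probability one, on which $\bS^{-1}\bZ^*\bZ$ has $q$
distinct positive eigenvalues $f_1>\cdots>f_q$. We write
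$\bF=\Diag(f_1,\ldots,f_q)$ and also regard $\bF$ as a point of
$\mathbb{R}^q_>$. Choose a nonsingular $\bA$ with
\begin{equation}\label{A}
 \bA^*\bS\bA=\bI_p,\qquad
 \bA^*\bZ^*\bZ\bA=\Diag(f_1,\ldots,f_q,0,\ldots,0).
\end{equation}
Then $\bP_k=\bA\bE_{kk}\bA^{-1}$ is the spectral projection of
$\bS^{-1}\bZ^*\bZ$ for the simple eigenvalue $f_k$. In particular it does not
depend on the choice of $\bA$, and $f_k$ and $\bP_k$ are smooth functions of
$(\bZ,\bS)$. For
$\varphi=(\varphi_1,\ldots,\varphi_q):\mathbb{R}^q_>\to\mathbb{R}^q$ define
\[
 \bC_\varphi=\bC_\varphi(\bZ,\bS)=\sum_{k=1}^q\varphi_k(\bF)\,\bP_k .
\]
We usually omit the argument $\bF$ and write
$\varphi_{kk}=\partial\varphi_k/\partial f_k$. Products such as $fh^2$ are taken
coordinatewise.

Replacing $(\bZ,\bS)$ by $(\bT\bZ\bg,\,\bg^*\bS\bg)$, with $\bT$ unitary and
$\bg$ nonsingular, conjugates $\bS^{-1}\bZ^*\bZ$ by $\bg$. Hence
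\begin{equation}\label{equiv}
 \bC_\varphi(\bT\bZ\bg,\,\bg^*\bS\bg)=\bg^{-1}\,\bC_\varphi(\bZ,\bS)\,\bg .
\end{equation}
Since $\|\bA\|^2\|\bA^{-1}\|^2$ is the ratio of the largest to the smallest
eigenvalue of $\bS$, we also have
\begin{equation}\label{bound}
 \|\bC_\varphi\|\le\max_k|\varphi_k|\;(\Tr\bS)^{p/2}\Det(\bS)^{-1/2}.
\end{equation}

\subsection{The normal distribution and the Stein identity}
Only the compactly supported form of the identity of Stein~\cite{Stein81} is
needed.

\begin{lem}\label{stein}
If $\bV:\mathbb{C}^{m\times p}\to\mathbb{C}^{m\times p}$ is Lipschitz and has
compact support, then
\[
 \E[\Tr\{\bSi^{-1}(\bZ-\bXi)^*\bV(\bZ)\}]=\E[\dv\bV(\bZ)].
\]
\end{lem}
\begin{proof}
The function
$\dv(e^{-Q}\bV)=e^{-Q}[\dv\bV-\Tr\{\bSi^{-1}(\bZ-\bXi)^*\bV\}]$
has integral zero over $\mathbb{C}^{m\times p}$.
\end{proof}

\subsection{The Wishart distribution and an invariance identity}
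The next lemma replaces the Stein-Haff identity. It involves no derivative of
$\varphi$. Put
\[
 \bM=\bSi^{-1}\{(\bZ-\bXi)^*\bZ+\bS\}.
\]

\begin{lem}\label{inv}
If $\varphi$ is bounded and measurable, then
\[
 \E[\Tr(\bM\bC_\varphi)]=(n+m)\,\E\Bigl[\sum_{k=1}^q\varphi_k\Bigr].
\]
\end{lem}
\begin{proof}
Write $\bC=\bC_\varphi$ and $\bB=\E[\bC]=c\int\bC e^{-Q}{\rm d}\mu$. The
substitution $(\bZ,\bS)\to(\bZ\bg,\bg^*\bS\bg)$ multiplies ${\rm d}\bZ$,
${\rm d}\bS$ and $\Det(\bS)^{n-p}$ by the powers $2m$, $2p$ and $2(n-p)$ of
$|\Det\bg|$. By (\ref{equiv}),
\[
 \bg\bB\bg^{-1}
 =|\Det\bg|^{2(n+m)}\;c\int\bC(\bZ,\bS)\,e^{-Q(\bZ\bg,\,\bg^*\bS\bg)}\,{\rm d}\mu .
\]
Take $\bg=\bI_p+t\bE_{ij}$, $t\in\mathbb{C}$, and apply $\partial/\partial t$ at
$t=0$. Since $\partial\bg^*/\partial t=\mathbf{0}$, the derivative of
$Q(\bZ\bg,\bg^*\bS\bg)$ is $\Tr(\bM\bE_{ij})=M_{ji}$. Therefore
\[
 \bE_{ij}\bB-\bB\bE_{ij}=(n+m)\,\delta_{ij}\bB-\E[M_{ji}\bC].
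\]
Take the $(i,j)$ entry and sum over $i$ and $j$. The left side gives
$\sum_{i,j}(B_{jj}-B_{ii})=0$, and the right side gives
$(n+m)\Tr\bB-\E[\Tr(\bM\bC)]$. As $\Tr\bC=\sum_k\varphi_k$, this is the
assertion.

To justify these steps, put $r=\Tr(\bZ^*\bZ+\bS)$. By (\ref{bound}), for small
$|t|$ the integrand and its first derivatives in $t$ are bounded by a constant
times $(1+r)^{1+p/2}\Det(\bS)^{-1/2}e^{-ar}$ for some $a>0$. This function is
$\mu$-integrable because $n-p-\frac12>-1$.
\end{proof}

\section{Known covariance case}\label{known}
In this section $\bS$ is held fixed, as it would be if it were the known
covariance matrix. Define
\begin{equation}\label{D}
 \cD\varphi=\sum_{k=1}^q\biggl\{(d+1)\varphi_k+f_k\varphi_{kk}
 +2\sum_{b>k}\frac{f_k\varphi_k-f_b\varphi_b}{f_k-f_b}\biggr\}.
\end{equation}

\begin{lem}\label{div}
If $\varphi$ is differentiable at $\bF$, then $\dv(\bZ\bC_\varphi)=\cD\varphi$.
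\end{lem}
\begin{proof}
Fix $\bA$ as in (\ref{A}) at the point in question. The columns of $\bZ\bA$ are
orthogonal, so for some unitary $\bT$ the matrix $\bT\bZ\bA$ has diagonal entries
$\sqrt{f_1},\ldots,\sqrt{f_q}$ and zeros elsewhere. By (\ref{equiv}), the
complex linear change of coordinates $\bZ\to\bT\bZ\bA$ carries the vector field
$\bZ\bC_\varphi(\bZ,\bS)$ to $\bZ\bC_\varphi(\bZ,\bI_p)$. It preserves the
divergence, which is a trace. We may thus assume that $\bS=\bI_p$ and that the
point $\bZ$ has this diagonal form. With $\bC=\bC_\varphi$, the product rule
gives
\begin{equation}\label{prod}
 \dv(\bZ\bC)=m\sum_{k=1}^q\varphi_k
 +\sum_{k=1}^q\sum_{b=1}^p\sqrt{f_k}\,\frac{\partial C_{kb}}{\partial z_{kb}} .
\end{equation}

If only $z_{kk}$ varies, then $\bZ$ stays diagonal, $f_k=|z_{kk}|^2$, the other
eigenvalues are constant, and $C_{kk}=\varphi_k$. So the term $b=k$ in
(\ref{prod}) equals $f_k\varphi_{kk}$.

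For $b\ne k$, put $\bW=\bZ^*\bZ$, so that
$\partial\bW/\partial z_{kb}=\sqrt{f_k}\,\bE_{kb}$. Differentiating
$\bW\bC=\bC\bW$ and taking the $(k,b)$ entry, we get
\[
 (f_k-f_b)\frac{\partial C_{kb}}{\partial z_{kb}}
 =\sqrt{f_k}\,(\varphi_k-\varphi_b),
\]
where $f_b=\varphi_b=0$ for $b>q$. So each term with $b>q$ equals $\varphi_k$,
and for $k<b\le q$ the terms $(k,b)$ and $(b,k)$ add up to
\[
 \frac{(f_k+f_b)(\varphi_k-\varphi_b)}{f_k-f_b}
 =2\,\frac{f_k\varphi_k-f_b\varphi_b}{f_k-f_b}-\varphi_k-\varphi_b .
\]
Outside the quotients, $\varphi_k$ thus has the coefficient
$m+(p-q)-(q-1)=d+1$.
\end{proof}

\begin{remark}\label{ae}
The relation $f_k=|z_{kk}|^2$ in this proof shows that $\bZ\mapsto\bF$ is a
submersion, so that $\bF$ has a Lebesgue density. By Rademacher's theorem,
Lemma~\ref{div} therefore holds almost surely for every locally Lipschitz
$\varphi$.
\end{remark}

\section{Unknown covariance case}\label{unknown}
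\subsection{Unbiased risk estimate for invariant estimators}
Let $h=(h_1,\ldots,h_q):\mathbb{R}^q_>\to\mathbb{R}^q$ and
$\bH=\Diag(h_1(\bF),\ldots,h_q(\bF))$. The estimators studied in \cite{Konno13}
are
\[
 \widehat\bXi_H=
 \begin{cases}
  \bZ(\bI_p+\bA\bH\bA^{-1}) & \text{if } m\ge p,\\
  (\bI_m+\bU\bH\bU^*)\bZ & \text{if } p>m,
 \end{cases}
\]
where $\bU$ is unitary and $\bZ\bS^{-1}\bZ^*=\bU\bF\bU^*$. (We have added the
case $m=p$.) In both cases
\[
 \widehat\bXi_H=\bZ+\bZ\bC_h .
\]
For $m\ge p$ this is the definition of $\bC_h$. For $p>m$, (\ref{A}) gives
$\bZ\bA=(\bU\bF^{1/2},\,\mathbf{0})$ with $\bU$ unitary, whence
$\bZ\bS^{-1}\bZ^*=\bU\bF\bU^*$ and
$\bZ\bC_h=(\bU\bF^{1/2}\bH,\,\mathbf{0})\bA^{-1}=\bU\bH\bU^*\bZ$.

The risk estimate of \cite{Konno13} is built from
\begin{align}
 \hD(n,m,p;\bH)=\sum_{k=1}^p\biggl\{
 &2(m-p+1)h_k+2f_kh_{kk}+4\sum_{b>k}\frac{f_kh_k-f_bh_b}{f_k-f_b}\nonumber\\
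 &+(n+p-2)f_kh_k^2-2f_k^2h_kh_{kk}
 -2\sum_{b>k}\frac{f_k^2h_k^2-f_b^2h_b^2}{f_k-f_b}\biggr\}.\label{Delta}
\end{align}
Let $\hD$ stand for $\hD(n,m,p;\bH)$ if $m\ge p$ and for $\hD(n+m-p,p,m;\bH)$ if
$p>m$. Put $\psi=2h-fh^2$. Inserting
$\psi_{kk}=2h_{kk}-h_k^2-2f_kh_kh_{kk}$ in (\ref{D}) shows that, in both cases,
\begin{equation}\label{short}
 \hD=(n+m)\sum_{k=1}^qf_kh_k^2+\cD\psi .
\end{equation}
Indeed $f_kh_k^2$ has the coefficient $n+m-d-2$ on each side, and the other
terms agree one by one.

\begin{pro}\label{main}
Let $h$ be locally Lipschitz on $\mathbb{R}^q_>$. Assume that $\E[\hD]$ exists,
possibly as an infinite value, and that
\begin{equation}\label{cond}
 \E\biggl[\sum_k|\psi_k|
 +\sum_{k<b}\frac{|f_k\psi_k-f_b\psi_b|}{f_k-f_b}\biggr]<\infty .
\end{equation}
(Both assumptions hold if the individual terms of $\hD$ in $(\ref{Delta})$ are
integrable.) Then
\[
 \cR(\widehat\bXi_H,(\bXi,\bSi))=
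 \begin{cases}
  mp+\E[\hD(n,m,p;\bH)] & \text{if } m\ge p,\\
  mp+\E[\hD(n+m-p,p,m;\bH)] & \text{if } p>m.
 \end{cases}
\]
\end{pro}
\begin{proof}
Let $\cL$ and $\cL_0$ be the losses of $\widehat\bXi_H$ and $\bZ$, so that
$\E[\cL_0]=mp$. By (\ref{A}) we have $(\bZ\bC_h)^*(\bZ\bC_h)=\bS\bC_{fh^2}$.
Using $2h=\psi+fh^2$, we obtain
\begin{align}
 \cL-\cL_0
 &=2\re\Tr\{\bSi^{-1}(\bZ-\bXi)^*\bZ\bC_h\}+\Tr(\bSi^{-1}\bS\bC_{fh^2})\nonumber\\
 &=\re\Tr\{\bSi^{-1}(\bZ-\bXi)^*\bZ\bC_\psi\}+\re\Tr(\bM\bC_{fh^2}).\label{split}
\end{align}
Multiply by $\chi(\bF)$, where $\chi$ is smooth with compact support in
$\mathbb{R}^q_>$. This replaces $\psi$ and $fh^2$ by the bounded functions
$\chi\psi$ and $\chi fh^2$, and both terms become integrable by (\ref{bound}).
For fixed $\bS$, the map $\bZ\mapsto\bZ\bC_{\chi\psi}$, extended by zero, is
Lipschitz with compact support. Apply Lemmas~\ref{stein} and~\ref{div} to the
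first term, conditionally on $\bS$, and Lemma~\ref{inv} to the second. By
(\ref{short}),
\begin{equation}\label{local}
 \E[\chi(\cL-\cL_0)]
 =\E\Bigl[\cD(\chi\psi)+(n+m)\chi\sum_kf_kh_k^2\Bigr]
 =\E[\chi\hD]+\E\Bigl[\sum_kf_k\psi_k\frac{\partial\chi}{\partial f_k}\Bigr].
\end{equation}

It remains to let $\chi$ tend to $1$. Take a smooth, compactly supported
$\eta:\mathbb{R}\to[0,1]$ with $\eta(0)=1$, and for $\varepsilon>0$ put
\[
 \chi=\prod_k\eta(\varepsilon\log f_k)\prod_{k<b}\eta(\varepsilon\log(f_k-f_b)).
\]
The operator $\sum_jf_j\psi_j\,\partial/\partial f_j$ sends $\log f_k$ to
$\psi_k$ and $\log(f_k-f_b)$ to $(f_k\psi_k-f_b\psi_b)/(f_k-f_b)$. By
(\ref{cond}), the last term of (\ref{local}) is therefore $O(\varepsilon)$. Also
$0\le\chi\le1$ and $\chi\to1$ pointwise as $\varepsilon\to0$. Fatou's lemma,
applied to positive and negative parts, then gives $\E[\chi X]\to\E[X]$ for every
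$X$ whose expectation exists. Hence (\ref{local}) tends to
$\E[\cL]-mp=\E[\hD]$.
\end{proof}

\begin{remark}
In \cite{Konno13} the conditions on $h$ are left implicit: they are those under
which the Stein and Stein-Haff identities may be applied. The Appendix proves the
formula under that reading too, so no generality is lost.
Proposition~\ref{main} allows the estimator to be discontinuous where two
eigenvalues meet, as happens in Proposition~\ref{minimax}(ii) below. For real
data with known covariance, Hansen~\cite{Hansen} justified the Stein identity for
such estimators by a different argument.
\end{remark}

\begin{remark}
The right side of (\ref{short}) depends on the dimensions only through $n+m$,
$|m-p|$ and $\min(m,p)$. This explains the substitution rule
$(p,m,n)\to(m,p,n+m-p)$, which is observed in \cite{Konno13} after the two cases
have been computed.
\end{remark}

\begin{remark}
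The proof also applies to real data. There $e^{-Q}$ becomes $e^{-Q/2}$, the
substitution in Lemma~\ref{inv} produces the factor $|\Det\bg|^{n+m}$, and
Lemmas~\ref{stein} and~\ref{inv} hold as stated, with real derivatives. In
Lemma~\ref{div} we have $f_k=z_{kk}^2$, so that $f_k\varphi_{kk}$ in (\ref{D})
becomes $2f_k\varphi_{kk}$. With this one change, (\ref{short}) expands to the
real formula recalled in \cite[Remark~6]{Konno13}.
\end{remark}

\subsection{Alternative estimators}
The estimator $\bZ$ is minimax with constant risk $mp$, so any estimator with
risk at most $mp$ is minimax. We check that the conditions of
Proposition~\ref{main} cover the estimators of
\cite[Propositions~4 and~5]{Konno13}. The argument for the sign of $\hD$ follows
that paper.

\begin{pro}\label{minimax}
Let $m\ne p$ and $h_k=-\gamma_k/f_k$, with $\gamma_k$ locally Lipschitz on
$\mathbb{R}^q_>$. Then $\widehat\bXi_H$ is minimax in each of the following
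cases:
\par\noindent
{\rm (i)} $2d/(n+m-d)\ge\gamma_1\ge\cdots\ge\gamma_q\ge0$ and
$\partial\gamma_k/\partial f_k\ge0$ for all $k$;
\par\noindent
{\rm (ii)} $\gamma_k=(m+p-2k)/(n-p+2k)$ for all $k$.
\end{pro}
\begin{proof}
Put $\theta_k=\gamma_k(2+\gamma_k)=-f_k\psi_k$. Then (\ref{short}) reads
\[
 \hD=\sum_{k=1}^q\biggl\{\frac{(n+m)\gamma_k^2-d\,\theta_k}{f_k}-\theta_{kk}
 -2\sum_{b>k}\frac{\theta_k-\theta_b}{f_k-f_b}\biggr\}.
\]
In case (i) each of the three contributions is nonpositive. In case (ii) the
$\theta_k$ are decreasing constants, and $f_k-f_b<f_k$ gives
$\hD\le-\sum_kw_k(\gamma_k)/f_k$, where
\[
 w_k(t)=(m+p-2k)\,t(2+t)-(n+m)t^2-2\sum_{b>k}\theta_b .
\]
This quadratic is largest at $t=\gamma_k$. Thus
$w_k(\gamma_k)\ge w_k(\gamma_{k+1})=w_{k+1}(\gamma_{k+1})$ for $k<q$, and
$w_q(\gamma_q)\ge w_q(0)=0$. So $\hD\le0$ in both cases, and $\E[\hD]$ exists.

As the $\theta_k$ are bounded, (\ref{cond}) holds if $1/f_q$ and the
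$1/(f_k-f_b)$ are integrable. For $\bXi=\mathbf{0}$ and any $\bSi$, the density
of $\bF$ is proportional to
\[
 \prod_kf_k^{\,d}(1+f_k)^{-(n+m)}\prod_{k<b}(f_k-f_b)^2
\]
by Khatri~\cite{Khatri}, and integrability follows from $d\ge1$ and $n>p$. It
extends to every $\bXi$, because the density of $(\bZ,\bS)$ under $(\bXi,\bSi)$
is at most a constant times its density under $(\mathbf{0},2\bSi)$.
Proposition~\ref{main} now gives $\cR\le mp$.
\end{proof}

The complex Efron-Morris estimator of \cite[Corollary~1]{Konno13} is case (i)
with $\gamma_k=d/(n+m-d)$ for all $k$.

\appendix
\section{Appendix}
Suppose, as in \cite{Konno13}, that $h$ is differentiable and that the Stein and
Stein-Haff identities are applicable to $\bG=\bZ\bC_h$ and to
$\bG^*\bG=\bS\bC$, where $\bC=\bC_{fh^2}$. This hypothesis says that the two terms
in the first line of (\ref{split}) have expectations
\[
 \E[2\re\dv\bG]
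 \qquad\text{and}\qquad
 \E[(n-p)\Tr\bC+\dv_S(\bS\bC)].
\]
Here $\dv_S\mathbf{\Psi}=\sum_{a,j}\partial_{aj}\Psi_{aj}$, written
$\Tr(\mathbf{D}_S\mathbf{\Psi})$ in \cite{Konno13}. The symbol $\partial_{aj}$
denotes the differential in $\bS$, extended complex linearly from Hermitian
directions and evaluated at $\bE_{aj}$. The following pointwise form of
Lemma~\ref{inv} then gives the risk formula with no further assumption.

\begin{lem}\label{point}
If $\varphi$ is differentiable at $\bF$ and $\bC=\bC_\varphi$, then
\[
 \dv(\bZ\bC)+\dv_S(\bS\bC)=(m+p)\Tr\bC .
\]
\end{lem}
\begin{proof}
In (\ref{equiv}) take $\bT=\bI_m$ and $\bg=\bI_p+t\bE_{ij}$, and apply
$\partial/\partial t$ at $t=0$. The $(i,j)$ entry is
\[
 \sum_{a=1}^mz_{ai}\frac{\partial C_{ij}}{\partial z_{aj}}
 +\sum_{a=1}^ps_{ai}\,\partial_{aj}C_{ij}=C_{ii}-C_{jj}.
\]
Sum over $i$ and $j$. The right side vanishes. By the product rule, the two sums
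on the left become $\dv(\bZ\bC)-m\Tr\bC$ and $\dv_S(\bS\bC)-p\Tr\bC$.
\end{proof}

By Lemmas~\ref{point} and~\ref{div} and by (\ref{short}),
\[
 2\re\dv\bG+(n-p)\Tr\bC+\dv_S(\bS\bC)
 =2\cD h+(n+m)\sum_kf_kh_k^2-\cD(fh^2)=\hD .
\]
Hence the risk is again $mp+\E[\hD]$.

\end{document}
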